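# Morrison's Algorithm Without Regularity Assumptions: the Sharp Average Speed of Convergence under Random Shift and Tilt of the Constraints

Claude

*Autonomous unpublished manuscript*

Morrison's least-squares algorithm, with global minimization at each step and a bounded range of targets, is studied for an arbitrary objective and a fixed number $m$ of arbitrary equality constraints. When the right-hand side is perturbed by a uniformly random affine function of the objective, the largest possible mean number of steps for tolerance $\varepsilon$ is of exact order $\varepsilon^{-m/(m+1)}$. The same argument gives the sharp average cost of sphere tracing for arbitrary closed sets.

## 1. Introduction

The method of Morrison [9], published in 1968, replaces the problem

$$\text{minimize } f(x)\ \text{ subject to } h(x)=0,\qquad f:X\to R,\quad h:X\to R^m, \tag{1}$$

by a sequence of unconstrained minimizations of

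$$I(x,M_k)=|f(x)-M_k|^r+|h(x)|^2 . \tag{2}$$

After each minimization the target $M_k$ is raised by the $r$-th root of the minimal value. Morrison took $r=2$.

Kurcyusz and Majchrzak [7] studied a wider class of such functionals and three rules for raising the target. Morrison's rule, their Algorithm B, is the only one of the three for which they prove that the constraint violation tends to zero with no regularity of $X$, $f$ or $h$. They were also interested in the speed of convergence when no Kuhn–Tucker vector exists, and in its dependence on $r$.

The estimates of speed known to us all use some structure. This may be convexity (see [1] and the references in [7]), a growth condition on the optimal value function, or enough smoothness to make the problem generically regular [13]. Without such structure there is only the obvious bound: violation $\varepsilon$ is reached in $O(\varepsilon^{-2/r})$ steps. That bound is attained, even after a random shift of the right-hand side.

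Here we determine the speed for arbitrary problems when the constraint is randomly tilted as well as shifted, in the spirit of smoothed analysis [12]. The constraint becomes

$$h(x)=b+f(x)\,a,\qquad a,b\in R^m. \tag{3}$$

Fix $m\ge1$, $r\ge2$, a bounded range of targets, and a cube centred at zero from which $(a,b)$ is drawn uniformly. We prove that the largest possible mean number of steps is of exact order

$$\varepsilon^{-2m/(rm+2)} .$$

No other deterministic way of choosing targets in the same functional has a better order. If $rm>2$, then for each fixed problem, and almost every perturbation whose optimal value is finite and at least $M_0$, the best violation after $k$ steps is $o(k^{-r/2-1/m})$. If the image of $(f,h)$ is connected and $m\ge2$, all these statements hold with $m-1$ in place of $m$.

For $r=2$, Morrison's rule viewed in the image space is the sphere tracing algorithm of computer graphics [5]. We obtain its sharp mean cost on a random ray. In $R^3$ this is $\varepsilon^{-2/3}$ for arbitrary closed sets and $\varepsilon^{-1/2}$ for connected ones.

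The closest earlier result is that of Binder and Braverman [2], who found the sharp cost of the walk on spheres in arbitrary domains. From them we take the separation of long and short steps, and the use of measures spread over the obstacle. Their walk draws a new direction at every step and is analysed by submartingales. Here the direction is drawn only once, so that method does not apply.

We use instead an idea of Orponen [10]: a line which passes near many parts of a set, yet misses the set, detects high frequencies in its projections. This is a form of the high–low method [3, 4]. The resulting theorems on visible parts, for which see also [6, 11], bound a Hausdorff dimension. They do not bound the number of steps, which can be made large by a finite set. The maximal theorem of Lacey and Li [8] lets us stop each line at its own time without losing a logarithm.

## 2. Properties of the Minimal Value of $I(\cdot,M)$

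Fix $m\ge1$, $r\ge2$ and $L\ge1$, and put $\Omega=[-L,L]^{2m}$. The letters $c,C$ denote positive constants depending only on $m,r,L$. A dyadic number is an integer power of 2, and $|E|$ is the Lebesgue measure of a set $E$.

Let $X$ be any nonempty set, and let $f:X\to R$ and $h:X\to R^m$ be any maps. For the constraint (3) put

$$g(x)=|h(x)-b-f(x)a|^2,\qquad I(x,M)=|f(x)-M|^r+g(x),$$

and let $\hat f=\inf\{f(x):g(x)=0\}$.

**Algorithm** (Morrison). Start from $M_0=0$ and set

$$d_k=\inf_{x\in X}I(x,M_k),\qquad M_{k+1}=M_k+d_k^{1/r}.$$

The number of steps $N(\varepsilon)=N(\varepsilon;a,b)$ is the least $k$ for which $d_k\le\varepsilon^2$ or $M_k>L$.

If $\hat f\ge0$, then $M_k\le\hat f$ for all $k$, and every minimizer $x_k$ satisfies $f(x_k)\le\hat f$ [7, Lemma 1 and proof of Theorem 4]. So at termination either $\hat f>L$ has been certified, or any minimizer violates (3) by at most $\varepsilon$ and has objective value at most $\hat f$. Inequality constraints are covered by including nonnegative slack variables in $X$.

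The numbers $d_k$ depend on the problem only through its image

$$K=\{(f(x),h(x)):x\in X\}\subset R\times R^m .$$

We work in one of two settings.

(A1) $K$ is arbitrary, and $q=m$.

(A2) $K$ is connected, $m\ge2$, and $q=m-1$.

The image is connected, for instance, when $X$ is a connected space and $f,h$ are continuous. In both settings put

$$\kappa=\frac{rq}{2}\ge1,\qquad \beta=\frac{\kappa}{\kappa+1},\qquad \gamma=\frac{2\beta}{r}=\frac{2q}{rq+2}.$$

The step taken from the target $t$ is

$$\rho(t)=\rho(t;a,b)=\inf_{(s,z)\in K}\big(|s-t|^r+|z-b-sa|^2\big)^{1/r}. \tag{4}$$

This function is 1-Lipschitz in $t$. It is jointly upper semicontinuous, hence measurable. For $\delta>0$ let $T$ be the first $t\in[0,L]$ with $\rho(t)\le\delta$, or $T=L$ if there is none. Put

$$J(\delta)=\int_0^T\frac{dt}{\rho(t)} .$$

Taking $t=s$ in (4) shows that the line $z=b+sa$ runs inside an empty tube until time $T$:

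$$|z-b-sa|>\delta^{r/2}\quad\text{whenever }(s,z)\in K,\ 0\le s<T. \tag{5}$$

**LEMMA 1.** If $2\delta\le\varepsilon^{2/r}$, then $N(\varepsilon)\le1+2J(\delta)$.

**Proof.** Let $k+1<N(\varepsilon)$, so that $M_{k+1}\le L$ and $\rho(M_{k+1})>2\delta$. For $t\in[M_k,M_{k+1}]$ the Lipschitz property gives

$$\rho(t)\ge M_{k+1}-t,\qquad \rho(t)>2\delta-(M_{k+1}-t),\qquad \rho(t)\le2\rho(M_k).$$

Adding the first two inequalities gives $\rho(t)>\delta$. Hence all these intervals lie in $[0,T]$. By the third inequality, each contributes at least $1/2$ to $J(\delta)$. ∎

## 3. Speed of Convergence

**THEOREM 1.** Assume (A1) or (A2), and let $0<\varepsilon\le1$. For every measurable $E\subset\Omega$ of positive measure,

$$\frac1{|E|}\int_E N(\varepsilon;a,b)\,da\,db\le C\,|E|^{-1/2}\,\varepsilon^{-\gamma}.$$

In particular, the mean of $N(\varepsilon)$ over $\Omega$ is at most $C\varepsilon^{-\gamma}$, and the part of $\Omega$ where $N(\varepsilon)>\lambda\varepsilon^{-\gamma}$ has measure at most $C\lambda^{-2}$. The constants do not depend on $X,f,h$.

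**THEOREM 2.** Assume (A1) or (A2). For almost every $(a,b)\in R^{2m}$, as $\varepsilon\to0$,

$$N(\varepsilon)=o(\varepsilon^{-\gamma})\ \text{ if } rq>2,\qquad N(\varepsilon)=o\Big(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\Big)\ \text{ if } rq=2 .$$

If $rq>2$, then for almost every $(a,b)$ with $0\le\hat f<\infty$,

$$\min_{j\le k}d_j=o(k^{-r-2/q}).$$

Two lemmas are needed. Both use the weak $L^2$ norm

$$\|Y\|_*=\sup_{0<|E|<\infty}|E|^{-1/2}\int_E|Y| .$$

It is equivalent to $\sup_\lambda\lambda|\{|Y|>\lambda\}|^{1/2}$ and does not exceed $\|Y\|_2$. By the Cauchy–Schwarz inequality, bounds for $\|Y\|_*^2$ on the pieces of a partition may be added, and bounds on parallel slices may be integrated.

We rely on the following result. For a Schwartz function $F$ on $R^2$ let $H_vF(x)=\mathrm{p.v.}\int F(x-yv)\,dy/y$.

**Theorem of Lacey and Li** [8, Theorem 1.1]. If $\zeta$ is a Schwartz function on $R^2$ with Fourier support in $1\le|\xi|\le2$, then $F\mapsto\sup_{|v|=1}|H_v(\zeta*F)|$ is bounded from $L^2$ to weak $L^2$.

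By dilation and a finite partition of unity, it follows that

$$\Big\|\sup_v|H_vF|\Big\|_*\le C\|F\|_2 \tag{6}$$

for every Schwartz $F$ with Fourier support in an annulus whose radii have bounded ratio.

Let $\nu$ be a finitely supported positive measure on $[0,L]\times R^m$. For a function $\eta$ on $R^m$ and a dyadic $u$, put $\eta_u=u^{-m}\eta(\cdot/u)$ and

$$A_\tau[\eta,\nu](a,b)=\int_{s<\tau}\eta(b+sa-z)\,d\nu(s,z),\qquad \mathcal E_u(\nu)=u^{-m}\sum_Q\nu(Q)^2 .$$

The sum runs over the half-open dyadic cubes of side $u$ in $R^{1+m}$. Each cube has $2^{m+1}$ children, so

$$\mathcal E_{2u}\le2\mathcal E_u,\qquad \mathcal E_{u/2}\le2^m\mathcal E_u. \tag{7}$$

**LEMMA 2.** Let $\eta$ be a Schwartz function with $\int\eta=0$. Then, on the domain $(a,b)\in[0,1]^m\times R^m$,

$$\Big\|\sup_\tau\big|A_\tau[\eta_u,\nu]\big|\Big\|_*^2\le C_\eta\,\mathcal E_u(\nu),$$

where $C_\eta$ depends only on $\eta,m,L$.

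**Proof.** Put $c_0=1/(4\sqrt m)$ and $\Phi(y)=(1+|y|)^{-m-1}$.

*Step 1: a single frequency band.* Suppose that $|\eta|\le B\Phi$ and that $\hat\eta$ is supported in $\{|\xi|\le2,\ |\xi_1|\ge c_0\}$. We prove the bound with constant $CB^2$.

Fix a Schwartz function $\chi$ on $R^m$ with $|\chi|\ge1$ on $[0,1]^m$ and with $\hat\chi$ supported in the unit ball. Let $\nu_j$ be the restriction of $\nu$ to $ju\le s<(j+1)u$. Define, on $R^{2m}$,

$$G_j=\chi(a)\int\eta_u(b+sa-z)\,d\nu_j,\qquad U_j=|\chi(a)|\int|\eta_u(b+sa-z)|\,d\nu_j .$$

If $(s,z)$ lies in the dyadic cube with corner $(ju,nu)$, $n\in Z^m$, then

$$|\eta_u(b+sa-z)|\le CBu^{-m}(1+|a|)^{m+1}\,\Phi(b/u+ja-n).$$

We have $\sum_n\Phi(y-n)\le C$ for all $y$. Applying the Cauchy–Schwarz inequality in $n$, and integrating first in $b$ and then in $a$, we get

$$\sum_j\|G_j\|_2^2\le\sum_j\|U_j\|_2^2\le CB^2\mathcal E_u(\nu). \tag{8}$$

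For $a\in[0,1]^m$,

$$\sup_\tau|A_\tau[\eta_u,\nu]|\le\sup_k\Big|\sum_{j\le k}G_j\Big|+\Big(\sum_jU_j^2\Big)^{1/2}.$$

The second term is controlled by (8). So is the first when $u\ge1$, because then at most $L+1$ of the $G_j$ are nonzero.

Let $u<1$. Freeze all variables except $(a_1,b_1)$, and denote the dual variables by $(\alpha,\xi)$. The function $\chi(a)\eta_u(b+sa-z)$ is a Schwartz function of $(a_1,b_1)$. Its Fourier support lies in $c_0\le u|\xi|\le2$, $|\alpha-s\xi|\le1$. Hence the Fourier support of $G_j$ lies in

$$c_0\le u|\xi|\le2,\qquad |\alpha/\xi-ju|\le(1+1/c_0)u. \tag{9}$$

Fix an integer $n_0>2(1+1/c_0)$ and restrict $j$ to one residue class modulo $n_0$. The sets (9) are then disjoint, so $G=\sum G_j$ satisfies $\|G\|_2^2=\sum\|G_j\|_2^2$ on the slice. For $k$ in the class, the partial sum over $j\le k$ is obtained from $G$ by the Fourier multiplier

$$1_{\{\alpha/\xi<\theta\}}=\tfrac12\big(1+\operatorname{sgn}\xi\cdot\operatorname{sgn}(\theta\xi-\alpha)\big),\qquad \theta=(k+n_0/2)u .$$

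Up to a constant factor, $\operatorname{sgn}(\theta\xi-\alpha)$ is the multiplier of $H_v$ with $v$ parallel to $(-1,\theta)$. Every such partial sum is therefore bounded by $|G|+\sup_v|H_v\tilde G|$, where $\tilde G$ has Fourier transform $\operatorname{sgn}\xi\cdot\hat G$.

The function $\tilde G$ is a Schwartz function and $\|\tilde G\|_2=\|G\|_2$. Its Fourier support lies in $c_0/u\le|(\alpha,\xi)|\le C/u$, so (6) applies. Square the resulting bound, integrate over the frozen variables and use (8). Adding the $n_0$ classes completes Step 1.

*Step 2: general $\eta$.* Choose smooth functions $\zeta_i\ge0$, $i=1,\dots,m$, supported in $\{1/2\le|\xi|\le2,\ |\xi_i|\ge c_0\}$, with $\sum_i\sum_{k\in Z}\zeta_i(2^{-k}\xi)=1$ for $\xi\ne0$. Let $\eta^{ik}$ have Fourier transform $\zeta_i(\xi)\hat\eta(2^k\xi)$. Then

$$\eta_u=\sum_{i,k}(\eta^{ik})_{2^{-k}u},$$

with uniform convergence.

Since $\hat\eta$ is a Schwartz function vanishing at zero, the derivatives of order $0,\dots,m+1$ of $\zeta_i(\xi)\hat\eta(2^k\xi)$ are $O(B_k)$, where $B_k=\min(2^k,2^{-mk})$. Thus $|\eta^{ik}|\le C_\eta B_k\Phi$. Apply Step 1 in the $i$-th coordinate. By (7), the term $(i,k)$ contributes to the norm at most

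$$C_\eta B_k\,\mathcal E_{2^{-k}u}(\nu)^{1/2}\le C_\eta2^{-|k|/2}\,\mathcal E_u(\nu)^{1/2}.$$

These bounds are summable. ∎

For dyadic $\delta\le\ell\le1$ put

$$J_\ell=\ell^{-1}\big|\{t\in[0,T):\ \ell<\rho(t)\le2\ell\}\big| .$$

Sums over $\ell$, $u$ and $\delta$ will always run over dyadic numbers. For $0<\lambda\le1$ we have

$$J(\delta)\le\frac L\lambda+\sum_{\delta\le\ell<\lambda}J_\ell. \tag{10}$$

**LEMMA 3.** Assume (A1) or (A2). There are numbers $v_\ell\ge0$, independent of $\delta$, with $\sum_{\ell\le1}v_\ell\le C$, such that on $\Omega$

$$\|J_\ell\|_*\le C+C\big(v_\ell\,\ell^{\kappa-1}\delta^{-\kappa}\big)^{1/2}. \tag{11}$$

If $\kappa=1$, then also, for $0<\lambda\le1$,

$$\Big\|\sum_{\delta\le\ell<\lambda}J_\ell\Big\|_*\le C\log\frac2\delta+C\Big(\delta^{-1}\sum_{\delta\le\ell<\lambda}v_\ell\Big)^{1/2}. \tag{12}$$

**Proof.** We place a measure on $K$ so that $J_\ell$ is bounded by its average over a wide tube about the line. By (5), its average over a narrow tube is zero. Lemma 2 bounds the difference.

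*Step 1: rescaling.* Fix $\ell$ and put $\omega=\ell^{r/2-1}\le1$. Cover $[-L,L]^m$ by those cubes $S=a_0+[0,\omega]^m$, $a_0\in\omega Z^m$, which meet it. For one such $S$ write

$$a=a_0+\omega a',\qquad b=\omega b',\qquad K'=\{(s,(z-sa_0)/\omega):(s,z)\in K\},$$

so that $a'\in[0,1]^m$. Let $p(t)=(t,b'+ta')$. Since $\omega\ell=\ell^{r/2}$, formula (4) becomes

$$\rho(t)/\ell=\inf\big\{(|\sigma|^r+|y-\sigma a'|^2)^{1/r}:\ p(t)+\ell(\sigma,y)\in K'\big\}.$$

Let $D$ be the Euclidean distance from $p(t)$ to $K'$. The last formula gives

$$\frac D\ell\le C\Big(\frac\rho\ell+\Big(\frac\rho\ell\Big)^{r/2}\Big),\qquad \frac\rho\ell\le C\Big(\frac D\ell+\Big(\frac D\ell\Big)^{2/r}\Big). \tag{13}$$

Let $u_0$ be the dyadic number with $u_0\le\ell(\delta/\ell)^{r/2}<2u_0$. Then $u_0\le\ell$, and (5) gives

$$|z'-b'-sa'|>u_0\quad\text{whenever }(s,z')\in K',\ 0\le s<T. \tag{14}$$

*Step 2: the numbers $v_\ell$.* Let $W$ be the set of all points $p(t)$ with $t\in[0,L]$, $a\in S$, $b\in[-L,L]^m$ and $\ell<\rho(t;a,b)\le2\ell$. This set is bounded. By (13) we have $2c_1\ell\le D<C_1\ell$ on $W$, and we may take $c_1\le1$.

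Choose a maximal $c_1\ell$-separated subset $p_1,\dots,p_n$ of $W$. The open balls of radius $c_1\ell/2$ about these points are disjoint, and $c_1\ell\le D\le(C_1+1)\ell$ on them. Take any $(t,y')$ in one of the balls and any $a'\in[0,1]^m$, and put $b'=y'-ta'$. By (13), the corresponding triple $(t,a,b)$ lies in

$$V_\ell=\{(t,a,b):\ |t|,|a|,|b|\le C_2,\ \ c_2\ell\le\rho(t;a,b)\le C_2\ell\}$$

for suitable constants $c_2,C_2$.

Put $v_\ell=|V_\ell|$. These sets lie in a fixed bounded region and have bounded overlap, so $\sum v_\ell\le C$. Let $v_{\ell,S}$ be the measure of the part of $V_\ell$ where $a\in S$. The map $(t,y',a')\mapsto(t,a,b)$ is injective and multiplies volumes by $\omega^{2m}$. Hence

$$\omega^{2m}\,n\,\ell^{m+1}\le Cv_{\ell,S}. \tag{15}$$

*Step 3: the measure.* For each $i$ choose $k_i\in K'$ with $|k_i-p_i|\le C_1\ell$. Under (A1), let $\mu_i$ be the unit mass at $k_i$.

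Under (A2), suppose first that $\operatorname{diam}K'\le2\ell$. Then $\operatorname{diam}W\le C\ell$ and $J_\ell\le C$, so (16) and (17) below hold with $\nu=0$. Otherwise $K'$ has a point farther than $\ell$ from $k_i$. Being connected, it has a point at each of the distances $u_0,2u_0,3u_0,\dots,\ell$ from $k_i$. Let $\mu_i$ be the uniform probability measure on $\ell/u_0$ such points, one for each distance.

In both settings $\mu_i(Q)\le C(u/\ell)^{m-q}$ for every cube $Q$ of side $u\ge u_0$.

Let $\nu$ be the restriction of $\ell^m\sum_i\mu_i$ to $0\le s\le L$. Put $C_3=C_1+2$ and fix a dyadic constant $R_0\ge2(1+\sqrt m)C_3$. A cube of side at most $R_0\ell$ meets the supports of at most $C$ of the $\mu_i$. Therefore, for cubes of side $u\in[u_0,R_0\ell]$,

$$\nu(Q)\le Cu^{m-q}\ell^q,\qquad\text{and}\qquad \nu(R^{1+m})\le n\ell^m. \tag{16}$$

*Step 4: the two tubes.* Fix a smooth $\varphi\ge0$ on $R^m$, supported in the unit ball, with $\varphi\ge1$ on the ball of radius $1/2$. Let $(a,b)\in S\times[-L,L]^m$. All averages $A_T$ below are evaluated at $(a',b')$.

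Suppose that $\ell<\rho(t)\le2\ell$ and $C_3\ell\le t<T-C_3\ell$. Then $p(t)$ is within $c_1\ell$ of some $p_i$, so the support of $\mu_i$ is within $C_3\ell$ of $p(t)$. On this support we have $0\le s<T$ and $|b'+sa'-z'|\le R_0\ell/2$. Thus the index $i$ contributes at least $R_0^{-m}$ to $A_T[\varphi_{R_0\ell},\nu]$. One index serves a set of times $t$ of measure at most $2\ell$, and so

$$J_\ell\le C+2R_0^m\,A_T[\varphi_{R_0\ell},\nu].$$

By (14), $A_T[\varphi_{u_0},\nu]=0$. The function $\eta=\varphi_2-\varphi$ has integral zero and satisfies $\eta_u=\varphi_{2u}-\varphi_u$. Telescoping gives

$$J_\ell\le C+2R_0^m\sum_{u_0\le u<R_0\ell}A_T[\eta_u,\nu]. \tag{17}$$

*Step 5: proof of (11).* By (16), $\mathcal E_u(\nu)\le C(\ell/u)^qn\ell^m$ for the values of $u$ in (17). Apply Lemma 2 and sum the geometric series. In the variables $(a',b')$, the sum in (17) has squared norm at most

$$C(\ell/u_0)^q\,n\ell^m\le C(\ell/\delta)^\kappa\,n\ell^m .$$

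Returning to $(a,b)$ multiplies the squared norm by $\omega^{2m}$. By (15) the result is at most $C(\ell/\delta)^\kappa v_{\ell,S}/\ell$. Adding over $S$ proves (11).

*Step 6: proof of (12).* Now $r=2$ and $q=1$. Hence $\omega=1$ and $u_0=\delta$, and the cubes $S$ and the sets $K'$ do not depend on $\ell$. Fix $S$, and write $\nu^{(\ell)}$ for the measure of Step 3. Adding the inequalities (17) gives

$$\sum_{\delta\le\ell<\lambda}J_\ell\le C\log\frac2\delta+2R_0^m\sum_{u\ge\delta}A_T[\eta_u,\bar\nu_u].$$

Here $\bar\nu_u$ is the sum of the $\nu^{(\ell)}$ with $\delta\le\ell<\lambda$ and $R_0\ell>u$. Let $Q$ have side $u$. With $\ell,\ell'$ restricted to that range, (16) yields

$$\bar\nu_u(Q)^2\le2\sum_\ell\nu^{(\ell)}(Q)\sum_{\ell'\le\ell}\nu^{(\ell')}(Q)\le Cu^{m-1}\sum_\ell\ell\,\nu^{(\ell)}(Q).$$

Summing over $Q$ and using (15) and (16), we get

$$\mathcal E_u(\bar\nu_u)\le Cu^{-1}\sum_{\delta\le\ell<\lambda}v_{\ell,S}.$$

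Apply Lemma 2, sum the norms over $u\ge\delta$, and add the squared bounds over $S$. This proves (12). ∎

**Proof of Theorem 1.** Fix $\Lambda\ge1$. For dyadic $\delta$ with $\Lambda\delta^\beta\le1$ put

$$Z_\delta=\delta^\beta\sum_{\delta\le\ell<\Lambda\delta^\beta}J_\ell .$$

By (10),

$$\delta^\beta J(\delta)\le L/\Lambda+Z_\delta. \tag{18}$$

Note that $2\beta-\kappa=-\beta(\kappa-1)$. If $\kappa>1$, then (11) and the Cauchy–Schwarz inequality give

$$\|Z_\delta\|_*^2\le C\delta^{2\beta}\log^2\frac2\delta+C_\Lambda\sum_{\ell<\Lambda\delta^\beta}v_\ell\,(\ell/\delta^\beta)^{(\kappa-1)/2}. \tag{19}$$

If $\kappa=1$, then (12) gives

$$\|Z_\delta\|_*^2\le C\delta\log^2\frac2\delta+C\sum_{\delta\le\ell<\Lambda\sqrt\delta}v_\ell. \tag{20}$$

With $\Lambda=1$, both cases give

$$\|J(\delta)\|_*\le C\delta^{-\beta}. \tag{21}$$

Choose the dyadic $\delta$ in $(\varepsilon^{2/r}/4,\ \varepsilon^{2/r}/2]$. Lemma 1 gives $\|N(\varepsilon)\|_*\le C\varepsilon^{-\gamma}$, which is the assertion. ∎

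**Proof of Theorem 2.** Let $\kappa>1$ and sum (19) over $\delta$. The coefficient of each $v_\ell$ is a geometric series, bounded in terms of $\Lambda$. Hence $\sum_\delta\|Z_\delta\|_*^2<\infty$. By the Borel–Cantelli lemma, $Z_\delta\to0$ almost everywhere in $\Omega$. Letting $\Lambda\to\infty$ through the integers in (18) gives $\delta^\beta J(\delta)\to0$ almost everywhere.

Let $\kappa=1$ and $\Lambda=1$. A given $v_\ell$ occurs in (20) only for $\ell^2<\delta\le\ell$. The sum of $1/\log(2/\delta)$ over these $\delta$ is bounded. Hence $\sum_\delta\|Z_\delta\|_*^2/\log(2/\delta)<\infty$, and $Z_\delta=o(\sqrt{\log(1/\delta)})$ almost everywhere.

Together with (18) and Lemma 1, this proves both estimates of $N$ on $\Omega$. Since $L$ is arbitrary and $N$ is nondecreasing in $L$, they hold almost everywhere in $R^{2m}$.

Finally, let $rq>2$ and $0\le\hat f<\infty$, and take an integer $L\ge\max(1,\hat f)$. The algorithm can then stop only through $d_k\le\varepsilon^2$. For any $\theta>0$ and all large $k$, the choice $\varepsilon=(\theta/k)^{1/\gamma}$ gives $N(\varepsilon)\le k$. Thus $\min_{j\le k}d_j\le(\theta/k)^{2/\gamma}$, and $2/\gamma=r+2/q$. ∎

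## 4. Lower Bounds

Call $X$ *admissible* if it is a compact subset of $[0,1]\times R^m$ containing $\{1\}\times[-2L,2L]^m$. In the setting (A2) we also require it to be connected. We take $f(s,z)=s$ and $h(s,z)=z$. Then $0\le\hat f\le1$ for all $(a,b)\in\Omega$.

A *target procedure* is a deterministic method which knows $a,b,\varepsilon$ and chooses real targets $M$ one after another. For each target it learns the minimum and the minimizers of $I(\cdot,M)$, and it has no other access to $X$. For every admissible $X$ it must return a point of $X$ with $g\le\varepsilon^2$ and $f\le\hat f$. Morrison's algorithm is such a procedure. Methods which change the functional, for example by penalizing only $f>M$, are not included.

**THEOREM 3.** In each of the settings (A1), (A2) the following hold.

(i) For every sufficiently small $\varepsilon$ there are an admissible $X$ and a set $E\subset\Omega$ with $|E|\ge|\Omega|/2$ such that $N(\varepsilon)\ge c\,\varepsilon^{-\gamma}$ on $E$.

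(ii) For this $X$ and each $(a,b)\in E$, every target procedure uses at least $c\,\varepsilon^{-\gamma}$ targets.

(iii) For every positive function $\theta$ with $\theta(\varepsilon)\to0$ as $\varepsilon\to0$, there is one admissible $X$ such that

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\theta(\varepsilon)\,\varepsilon^{-\gamma}}=\infty\quad\text{for almost every }(a,b)\in\Omega .$$

**Proof.** Put $L'=2L+2$ and $B=[-L',L']^m$. Let $\Pi\subset[0,1)\times[-L',L']^q$ have finitely many points in each region $s\le s_0<1$. Define

$$X(\Pi)=\big(\Pi\times[-L',L']^{m-q}\big)\ \cup\ (\{1\}\times B)\ \cup\ ([0,1]\times\partial B).$$

This set is admissible. Under (A2) it is connected because its first part consists of segments ending on the side wall $[0,1]\times\partial B$.

Fix $(a,b)\in\Omega$, and let $\bar a,\bar b$ consist of the first $q$ coordinates of $a,b$. Call $(s,z)\in\Pi$ *$\varepsilon$-near* if $|z-\bar b-s\bar a|\le\varepsilon$. On the side wall $g\ge4$. So, for $\varepsilon\le1$, a point of $X(\Pi)$ with $f=s<1$ and $g\le\varepsilon^2$ exists exactly when $\Pi$ has an $\varepsilon$-near point with first coordinate $s$.

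For $j\ge1$ put

$$w_j=4^{-j},\qquad \Delta_j=[1-2w_j,\ 1-w_j],\qquad \pi_j=2^{-j-q-2}.$$

Let $c_q$ be the volume of the unit ball of $R^q$, and define $\Lambda_j$ by $\exp(-c_q\pi_j\Lambda_j^{\kappa+1})=\pi_j$. Choose numbers $\varepsilon_j$ successively, so small that

$$\ell_j:=\Lambda_j\varepsilon_j^{\gamma}\le w_j,\qquad \varepsilon_j^{2/r}<w_j/2,\qquad \varepsilon_j^q\sum_{i<j}\pi_i\varepsilon_i^{-q}\le\pi_j .$$

Let $\Pi_j$ be a Poisson process of intensity $\pi_j\varepsilon_j^{-q}$ on $\Delta_j\times[-L',L']^q$, and let $\Pi$ be the union of the $\Pi_j$.

The expected number of $\varepsilon_j$-near points in $\Pi_1\cup\dots\cup\Pi_j$ is at most $2^{q+1}\pi_j$.

For $t\in\Delta_j$, the region

$$s\in\Delta_j,\qquad|s-t|\le\ell_j,\qquad|z-\bar b-s\bar a|\le\ell_j^{r/2}$$

has volume at least $c_q\ell_j^{\kappa+1}=c_q\Lambda_j^{\kappa+1}\varepsilon_j^q$. It therefore misses $\Pi_j$ with probability at most $\pi_j$. When it meets $\Pi_j$, we have $\rho(t)\le2\ell_j$. By Markov's inequality, the set

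$$\Gamma_j=\{t\in\Delta_j:\rho(t)\le2\ell_j\}$$

has measure less than $w_j/2$ with probability at most $2\pi_j$. Hence, with probability at least $1-2^{-j}$,

$$\Pi_1\cup\dots\cup\Pi_j\text{ has no }\varepsilon_j\text{-near point, and }|\Gamma_j|\ge w_j/2. \tag{22}$$

Assume (22). Stopping with tolerance $\varepsilon_j$ at a target $M\le1-w_j$ would require a point with $f<1-w_j/2$ and $g\le\varepsilon_j^2$. There is none, since $\Delta_{j+1}$ begins at $1-w_j/2$. So the intervals $[M_k,M_{k+1}]$, $k<N(\varepsilon_j)$, cover $\Delta_j$. On such an interval $\rho(t)\ge M_{k+1}-t$, so the interval meets $\Gamma_j$ in measure at most $2\ell_j$. Therefore

$$N(\varepsilon_j)\ge\frac{w_j}{4\Lambda_j}\,\varepsilon_j^{-\gamma}. \tag{23}$$

For (iii), require also that $\theta(\varepsilon_j)\le w_j/(j\Lambda_j)$. By the Borel–Cantelli lemma and Fubini's theorem, some realization of $\Pi$ satisfies (22) for all large $j$, for almost every $(a,b)$. Then (23) gives the claim.

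For (i), take $\varepsilon_1=\varepsilon$ and $\Pi=\Pi_1$. By Fubini's theorem, some realization satisfies (22) with $j=1$ on a set $E$ of measure at least $|\Omega|/2$. Again (23) applies.

For (ii), let $(a,b)\in E$. Every point with $g\le\varepsilon^2$ has $f=1$, so the procedure must return such a point. Suppose that some $t\in\Gamma_1$ satisfies $|t-M|>\rho(M)$ for every target $M$ it has used. Add the point $(t,\bar b+t\bar a)$ to $\Pi$. This changes none of the answers, but it lowers $\hat f$ to $t\le3/4$. The same output is then wrong.

Thus the intervals $[M-\rho(M),M+\rho(M)]$ cover $\Gamma_1$. By the Lipschitz property, each meets $\Gamma_1$ in measure at most $4\ell_1$. At least $w_1/(8\ell_1)=c\,\varepsilon^{-\gamma}$ targets are needed. ∎

A shift alone would not suffice in Theorem 1.

**Example.** Let $X=[0,1]\times(10\varepsilon Z)^m$, with $f,h$ the coordinate projections, and take $a=0$. For small $\varepsilon$, at least half of the vectors $b\in[-L,L]^m$ are farther than $\varepsilon$ from the grid. For these $b$ we have $\varepsilon^{2/r}<\rho(t)\le C\varepsilon^{2/r}$ on $[0,1]$. Hence $N(\varepsilon)\ge c\,\varepsilon^{-2/r}$, which is the worst-case order.

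Two points are not settled here. When $rq=2$, the mean order is sharp, but we do not know whether the logarithm in Theorem 2 is needed. When $m=1$ and $K$ is connected, the bound for (A1) applies, but we do not claim that it is sharp.

## 5. Sphere Tracing

Let $F\subset R^n$ be nonempty and closed. Sphere tracing [5] from a point $x$ in a unit direction $v$ computes

$$t_0=0,\qquad t_{k+1}=t_k+\operatorname{dist}(x+t_kv,F).$$

We stop when this distance is at most $\varepsilon$ or when $t_k>1$.

**THEOREM 4.** Let $x$ be uniform in $[0,1]^n$, and let $v$ be independent of $x$ and uniform on the unit sphere. For fixed $n$ and small $\varepsilon$, the supremum of the expected number of steps is of exact order

(i) $\varepsilon^{-(n-1)/n}$ over all closed sets $F$, if $n\ge2$;

(ii) $\varepsilon^{-(n-2)/(n-1)}$ over all closed connected sets $F$, if $n\ge3$.

**Proof.** Take $m=n-1$, $r=2$ and $L=1$, with $q=n-1$ in (i) and $q=n-2$ in (ii). Then $\beta=q/(q+1)$ is the stated exponent.

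For the upper bound, divide the sphere into $2n$ parts according to the index and sign of the largest coordinate of $v$ in absolute value. It suffices to treat the part where $v_1\ge|v_i|$ for all $i$. Condition on $x_1$, and translate so that $x_1=0$. The ray becomes $t\mapsto(t,b+ta)$, where $(a,b)$ has bounded density on $\Omega$.

With $K=F$, the distance from $(t,b+ta)$ to $F$ is comparable to $\rho(t)$, and arc length is comparable to $t$. The proof of Lemma 1, applied to the Euclidean distance, bounds the number of steps by $1+CJ(\delta)$ for a dyadic $\delta$ comparable to $\varepsilon$. Now use (21).

For the lower bound, let $\Pi$ be a Poisson process in $R^{q+1}$ of intensity $c\,\varepsilon^{-q}$, with $c$ small. In (i) take $F=\Pi$. In (ii) take the connected set $F=(\Pi\times R)\cup(R^{n-1}\times\{10\})$.

Fix a ray. With probability at least $3/4$, its initial unit segment stays farther than $\varepsilon$ from $F$. Put $\ell=\Lambda\varepsilon^{\beta}$ with $\Lambda$ a large constant. By Markov's inequality, with probability at least $3/4$, half of this segment lies within $\ell$ of $F$.

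When both events occur, the algorithm traverses the whole segment. Each step covers length at most $\ell$ of that half, so at least $1/(2\ell)$ steps are made. Averaging over rays and selecting a realization of $\Pi$ completes the proof. ∎

## References

[1] Aravkin A. Y., Burke J. V., Drusvyatskiy D., Friedlander M. P., Roy S.: Level-set methods for convex optimization. *Math. Program.* 174 (2019).

[2] Binder I., Braverman M.: The rate of convergence of the Walk on Spheres algorithm. *Geom. Funct. Anal.* 22 (2012).

[3] Cohen A., Pohoata C., Zakharov D.: Lower bounds for incidences. *Invent. Math.* 240 (2025).

[4] Guth L., Solomon N., Wang H.: Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29 (2019).

[5] Hart J. C.: Sphere tracing: a geometric method for the antialiased ray tracing of implicit surfaces. *The Visual Computer* 12 (1996).

[6] He Y., Jian C., Liang Y.: Visibility problem in higher dimensions. arXiv:2609.35388 (2026).

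[7] Kurcyusz S., Majchrzak J.: Morrison-type algorithms for constrained optimization. Part I. *Control and Cybernetics* 8 (1979), No. 2.

[8] Lacey M. T., Li X.: Maximal theorems for the directional Hilbert transform on the plane. *Trans. Amer. Math. Soc.* 358 (2006); arXiv:math/0310346.

[9] Morrison D. D.: Optimization by least squares. *SIAM J. Numer. Anal.* 5 (1968).

[10] Orponen T.: On the dimension of visible parts. arXiv:1912.10898 (2019).

[11] Orponen T.: Planar sets with large visible parts. arXiv:2606.29839 (2026).

[12] Spielman D. A., Teng S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004).

[13] Spingarn J. E., Rockafellar R. T.: The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4 (1979).
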